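# Semiconvex Functions with Linear Modulus: Suprema of Smooth Functions and Asymptotically Hilbertian Spaces

Claude

*Autonomous unpublished manuscript*

Duda and Zajíček asked whether a semiconvex function on a Banach space must be a supremum of smooth functions with the same modulus, up to a constant factor. They proved this for spaces with an equivalent 2-uniformly smooth norm. We study the linear modulus. We show that, unless the space is asymptotically Hilbertian, their hypothesis is necessary, even for local representations of Lipschitz functions. The exception does occur: the representation theorem holds in the dual of the 2-convexified Tsirelson space, which fails type 2 and has no bump function with Lipschitz derivative. Among spaces with cotype 2 and an unconditional basis, it holds exactly in the weak Hilbert spaces. In any space, it implies that there is an equivalent $p$-uniformly smooth norm for every $1<p<2$.

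*Keywords:* Semiconvex function, suprema of smooth functions, smooth renorming, asymptotically Hilbertian space, Tsirelson space

*2020 Mathematics Subject Classification:* Primary 26B25; Secondary 46B03, 46B07, 46T20

## 1. Introduction

A function on a Hilbert space is semiconvex with linear modulus if and only if it becomes convex after a multiple of $\|\cdot\|^2$ is added. It is therefore an upper envelope of paraboloids of a fixed opening. This connects weak convexity with lower $C^2$ functions [25], and it is a basic tool in the theory of Hamilton–Jacobi equations [3]. For Hölder moduli in $\mathbb R^n$, see [7].

Duda and Zajíček [10] asked whether such a description survives in Banach spaces. For the linear modulus, the only one considered here, their problem reads as follows.

**Question.** Suppose that $f$ is semiconvex with linear modulus on an open convex subset $\Omega$ of a Banach space $X$. Is $f$ the supremum of a family of Fréchet differentiable functions on $\Omega$ whose derivatives have a common Lipschitz constant?

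We say that $X$ has the *representation property* if the answer is always affirmative. By [10, Theorem 5.8], this is so if $X$ is *2-smoothable*, that is, has an equivalent norm with modulus of smoothness of power type 2. The minorants in [10] are translates of one function of the norm, plus affine functions. The authors expected a negative answer in general but had no example. We know of none in the later literature on these functions, such as [17].

The Question allows the minorants to depend on $f$ in an arbitrary way. Moreover, $-\|\cdot\|^2$ is not semiconvex with linear modulus when $X$ is not 2-smoothable, so there is no obvious test function.

*Our aim is to decide whether 2-smoothability is necessary for the representation property.* It is necessary outside a narrow class of spaces, but not in general.

(a) If $X$ is neither 2-smoothable nor asymptotically Hilbertian, then some Lipschitz semiconvex function on $X$ has no representation on any neighbourhood of $0$ (Theorem 4.4). So the representation property is equivalent to 2-smoothability for spaces containing $\ell_p^n$ uniformly for some $p\ne2$, for spaces with a subsymmetric basis, and for the spaces $\ell_2(Y)$ (Corollary 4.5). In particular, it fails in $c_0$ and in $\ell_p$, $1\le p<2$.

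(b) Every space with the representation property has, for each $1<p<2$, an equivalent norm with modulus of smoothness of power type $p$ (Corollary 4.6).

(c) If $X^*$ is 2-smoothable and log-Hilbertian, then $X$ has the representation property (Theorem 5.5). This covers the dual of the 2-convexified Tsirelson space, which is not 2-smoothable (Corollary 5.6).

(d) A space with cotype 2 and an unconditional basis has the representation property if and only if it is a weak Hilbert space (Corollary 5.7).

We do not describe all asymptotically Hilbertian spaces with the property; see Remark 5.8.

The main step for (a) is the construction of a semiconvex function on the convex hull of a tree (Lemma 4.2). The main step for (c) is a martingale estimate which replaces the missing smooth norm (Lemmas 5.2 and 5.3).

Several other ingredients adapt known ideas. The link between smooth extensions of Hilbertian norms and projections appears in [27], and the use of badly complemented Euclidean subspaces goes back to [1] and [13]. The proof of Theorem 4.4 uses spreading models [2]. The regrouping in Lemma 4.3 is modelled on Johnson's argument that weak Hilbert spaces are asymptotically Hilbertian (see [24, Chapter 14]). Rapidly growing blocks as in Lemma 5.2 were used in [14]. Lemma 5.3 is an argument of Nikishin–Maurey type [22], [20].

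## 2. Preliminaries

### 2.1. Basic notation

All spaces are real. We write $B(x,r)$ for an open ball, and $B_X$ and $S_X$ for the closed unit ball and the unit sphere. Subspaces of finite codimension are closed. A space $E$ *$\lambda$-embeds* into $X$ if some linear $T:E\to X$ satisfies $\|v\|\le\|Tv\|\le\lambda\|v\|$. It is *$\lambda$-Hilbertian* if it $\lambda$-embeds into a Hilbert space. A random vector or a martingale is *finite* if it is defined on a finite probability space.

**Definition 2.1.** Let $\Omega\subset X$ be open and convex, and let $c,L>0$.

(i) A continuous $f:\Omega\to\mathbb R$ is *$c$-semiconvex* if
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+c\,t(1-t)\|x-y\|^2$$
for $x,y\in\Omega$ and $t\in[0,1]$. It is *semiconvex* if this holds for some $c$.

(ii) A function is *$L$-smooth* if it has an $L$-Lipschitz Fréchet derivative.

(iii) A function is *representable on $\Omega$* if, for some $L$, it is the supremum on $\Omega$ of a family of $L$-smooth functions on $\Omega$.

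(iv) $X$ has the *local representation property* if every Lipschitz semiconvex function on $X$ is representable on some ball centred at $0$.

The inequality in (i) says that all functions $t\mapsto f(x+tv)+ct^2\|v\|^2$ are convex. So it is a local condition, and it passes to suprema. An $L$-smooth function satisfies
$$|g(x+v)-g(x)-\langle v,g'(x)\rangle|\le \tfrac L2\|v\|^2. \tag{1}$$
If $f$ is $c$-semiconvex on $\Omega$ and $a\in\Omega$, then by [26] (see [10, Corollary 4.5]) there is $x_a^*\in X^*$ with
$$f(x)\ge f(a)+\langle x-a,x_a^*\rangle-c\|x-a\|^2,\qquad x\in\Omega. \tag{2}$$

If $0\in\Omega$, the $L$-smooth functions on $\Omega$ with $g(0)=0$ and $g'(0)=0$ form a compact set for pointwise convergence. To see this, take weak$^*$ limits of the derivatives and use (1).

**Lemma 2.2.** *Let $\mathcal G$ be a convex, pointwise compact set of real functions on a set $A$, and let $h:A\to\mathbb R$. Suppose that for every finitely supported probability $\mu$ on $A$ there is $g\in\mathcal G$ with $\int g\,d\mu\ge\int h\,d\mu$. Then some $g\in\mathcal G$ satisfies $g\ge h$.*

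*Proof.* By compactness we may assume that $A$ is finite. If $\mathcal G-h$ missed $[0,\infty)^A$, a strictly separating functional would, after normalization, be a probability violating the assumption. □

### 2.2. Facts from Banach space theory

For $1<p\le2$, a space is *$p$-smoothable* if it has an equivalent norm with modulus of smoothness of power type $p$. This property passes from a subspace of finite codimension to the whole space. A 2-smoothable space has type 2, and it has an equivalent norm whose square has a Lipschitz derivative (see [10, Lemmas 2.6 and 5.3]).

**Theorem FWZ** ([11]; see [8, Section V.3]). *A Banach space which has a nonzero function with bounded support and Lipschitz derivative is 2-smoothable.*

**Theorem P** ([23, Section 3]). *Let $1<r\le2$. Suppose that, for some $A$, all finite $X$-valued martingales satisfy $\|M_n-M_0\|_{L_2}\le An^{1/r}\max_k\|M_k-M_{k-1}\|_{L_\infty}$. Then $X$ is $p$-smoothable for $1<p<r$.*

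**Theorem K** ([16]; see [24, Chapter 6]). *There is $\gamma>0$ such that, for every $k$, a uniformly distributed $k$-dimensional subspace $F\subset\mathbb R^{2k}$ satisfies, with probability at least $1/2$, $\|t\|_1\ge\gamma\sqrt k\,\|t\|_2$ for all $t\in F$.*

We also use two standard theorems.

- *Kwapień's theorem* [18]: a space whose type 2 and cotype 2 constants are at most $\beta$ is $\beta^2$-Hilbertian.
- *Maurey's theorem* [9, Corollary 12.24]: in a space of type 2, a $D$-Hilbertian subspace is the range of a projection whose norm is bounded in terms of $D$ and the type 2 constant.

**Definition 2.3** (see [24], [4], [15]).

(i) $X$ is *asymptotically Hilbertian* if there is $D$ such that, for every $m$, some subspace of finite codimension has all its $m$-dimensional subspaces $D$-Hilbertian.

(ii) $X$ is a *weak Hilbert space* if there are $\delta,D>0$ such that every finite-dimensional $E\subset X$ contains a $D$-Hilbertian subspace of dimension at least $\delta\dim E$ which is the range of a projection on $X$ of norm at most $D$.

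(iii) $X$ is *log-Hilbertian* if there is $D$ such that every subspace of finite dimension $d\ge2$ contains a $D$-Hilbertian subspace of codimension at most $D\log d$.

In [15] the subspace in (iii) is also required to be well complemented in the given one. For spaces of type 2 this is automatic.

**Theorem T.** *(i) The 2-convexified Tsirelson space $T^{(2)}$ is reflexive, 2-smoothable and log-Hilbertian. It is not isomorphic to a Hilbert space.*

*(ii) Every weak Hilbert space with an unconditional basis is log-Hilbertian.*

For (i), see [12], [14], [5], [6] and the account in [15, Section 3]. The 2-smoothability holds for every 2-convex Banach lattice of finite cotype [19, Section 1.f]. Part (ii) is due to Nielsen and Tomczak-Jaegermann [21]; see also [15, Section 4].

## 3. Consequences of the local representation property

Throughout this section, $X\ne\{0\}$ has the local representation property. We first make the property uniform.

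**Lemma 3.1.** *There is $C>0$ with the following property. Let $f$ be $c$-semiconvex on $X$ and Lipschitz on bounded sets, and let $R,\varepsilon>0$. Then there is a $Cc$-smooth $g$ on $B(0,R)$ with $g\le f$ and $g(0)>f(0)-\varepsilon$.*

*Proof.* Otherwise, for every $n$ the assertion with $C=n$ fails for some $f_n,R_n,\varepsilon_n$, where $c=1$ and $f_n(0)=0$.

We may assume that $f_n$ is Lipschitz. Indeed, let $S=\sup_{B(0,R_n+2)}|f_n|$ and $k(x)=2S(\|x\|-R_n)-S$. Replace $f_n$ by $\max(f_n,k)$ on $B(0,R_n+2)$ and by $k$ elsewhere. This keeps 1-semiconvexity and changes nothing on $B(0,R_n)$.

Put $t_n=2^{-n}$. After replacing $f_n$ by $r^2f_n(\cdot/r)$ with $r$ small, we may also assume that $R_n\le t_n/8$ and that $f_n$ is $(t_n^2/32)$-Lipschitz. Choose $e\in S_X$ and $e^*\in S_{X^*}$ with $e^*(e)=1$, and set
$$F_n(x)=f_n(x-t_ne)+2t_ne^*(x)-t_n^2,\qquad F=\sup_nF_n.$$
Then $F$ is Lipschitz and 1-semiconvex on $X$.

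Let $x\in B(t_ne,R_n)$, $m\ne n$ and $t=\max(t_m,t_n)$. Both $|f_n(x-t_ne)|$ and $|f_m(x-t_me)|$ are at most $t^2/16$, so
$$F_n(x)-F_m(x)\ge(e^*(x)-t_m)^2-(e^*(x)-t_n)^2-\frac{t^2}8\ge\frac{9t^2}{64}-\frac{t^2}{64}-\frac{t^2}8=0.$$
Thus on $B(t_ne,R_n)$ the function $F$ is a translate of $f_n$ plus an affine function. These balls tend to $0$. So a representation of $F$ near $0$ contradicts the choice of $f_n$ for large $n$. □

In Sections 3 and 4, $C$ denotes this constant.

**Lemma 3.2.** *Let a finite-dimensional space $Z$ $\lambda$-embed into $X$. Let $F\subset Z$ be a $k$-dimensional subspace with a Euclidean norm $|\cdot|\le\|\cdot\|$ and an orthonormal basis $f_1,\dots,f_k$. Then there is a symmetric bilinear form $B$ on $Z$ with $\|B\|\le8C\lambda^2$ and $\sum_iB(f_i,f_i)\ge k$.*

*Proof.* It suffices to treat the case $Z\subset X$, $\lambda=1$. Take a bounded projection $P$ of $X$ onto $F$, and finitely many $w_i\in B_{X^*}$ with $\|x\|\le2\max_i|w_i(x)|$ on $F$. Then $|Px|\le2\|x\|+2\max_i|w_i(x-Px)|$. Hence the quadratic form
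$$Q(x)=8\sum_iw_i(x-Px)^2-|Px|^2$$
satisfies $Q\ge-8\|\cdot\|^2$, and so it is 8-semiconvex.

Lemma 3.1 gives, on a large ball, an $8C$-smooth $g\ge-Q$ with $g(0)<1/4$. On the Euclidean unit sphere of $F$ we have $g\ge1$. Restrict $g$ to $Z$ and mollify. We obtain an $8C$-smooth function $\tilde g$ of class $C^2$ with $\tilde g\ge\tilde g(0)+1/2$ on that sphere.

The function $\tilde g-|\cdot|^2/2$ therefore cannot have negative Laplacian throughout the Euclidean unit ball of $F$. Take $B=\tilde g''(x)$ at a point where this Laplacian is nonnegative. □

**Lemma 3.3.** *For each $\lambda\ge1$ there is $K=K(C,\lambda)$ with the following property. If $e_1,\dots,e_n$ is a 1-unconditional basis of a space which $\lambda$-embeds into $X$, and $\|e_i\|\le1$, then $\|\sum_ie_i\|\le K\sqrt n$.*

*Proof.* Suppose that the inequality fails for some $K\ge3$. We will bound $K$. Passing to a minimal subfamily, we may assume that $\|\sum_{i\le n}e_i\|>K\sqrt n$, while
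$$\Big\|\sum_{i\in I}e_i\Big\|\le K\sqrt{\#I}\quad\text{for all proper subsets } I. \tag{3}$$
Then $n>9$, so $k=\lfloor n/8\rfloor\ge n/16$.

Choose a norming functional for $\sum e_i$ with coordinates $b_1\ge\dots\ge b_n\ge0$, after reordering. By (3), $\sum_{i\le2k}b_i\le K\sqrt n/2$. Hence $b_{2k}\ge K/(2\sqrt n)\ge K/(8\sqrt k)$. Identify $Z=\operatorname{span}(e_1,\dots,e_{2k})$ with $\mathbb R^{2k}$. Unconditionality and (3) give
$$\frac K{8\sqrt k}\|t\|_1\le\|t\|\le K\int_0^\infty\big(\#\{j:|t_j|>s\}\big)^{1/2}\,ds,\qquad t\in Z. \tag{4}$$

Let $P$ be the orthogonal projection onto a random $k$-dimensional subspace $F\subset\mathbb R^{2k}$. The vector $t=Pe_i-P_{ii}e_i$ has Euclidean length at most 1, and its law is rotation invariant in $e_i^\perp$. So $\mathbb E t_j^4\le3/k^2$, and
$$\mathbb E\,\#\{j:|t_j|>s\}\le\min\big(2k,\,6/(ks^4)\big).$$
By (4) and Jensen's inequality, $\mathbb E\|Pe_i\|\le1+(\sqrt2+\sqrt6)K\le5K$. By Markov's inequality, Theorem K and (4), we can fix $F$ such that
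$$\sum_{i\le2k}\|Pe_i\|\le30kK\qquad\text{and}\qquad\|t\|\ge\frac{\gamma K}8\|t\|_2\quad(t\in F).$$
Apply Lemma 3.2 with $|\cdot|=(\gamma K/8)\|\cdot\|_2$. Computing the trace of $B$ on $F$, we get
$$k(\gamma K/8)^2\le\sum_{i\le2k}B(e_i,Pe_i)\le240\,C\lambda^2kK.$$
This bounds $K$ in terms of $C$ and $\lambda$. □

**Proposition 3.4.** *A space of cotype 2 with the local representation property is a weak Hilbert space.*

*Proof.* By [13], there is $\delta>0$ such that every finite-dimensional $E\subset X$ has a subspace $F$ of dimension $k\ge\delta\dim E$ with a Euclidean norm satisfying $|x|\le\|x\|\le2|x|$. Apply Lemma 3.2 to all finite-dimensional $Z$ with $F\subset Z\subset X$, and pass to a pointwise cluster point. This gives a symmetric form $B$ on $X$ with $\|B\|\le8C$ and with trace at least $k$ on $F$.

The eigenvalues of $B$ on $F$ are at most $32C$. So at least $k/(64C)$ of them are at least $1/2$. Let $P$ be the $B$-orthogonal projection of $X$ onto the span of the corresponding eigenvectors. Then
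$$\tfrac12|Px|^2\le B(Px,Px)=B(x,Px)\le16C\|x\|\,|Px|,$$
so $\|P\|\le64C$. □

## 4. Semiconvex functions without a representation

If a space is not 2-smoothable, smooth functions can hardly distinguish the origin from a suitable measure on the sphere.

**Lemma 4.1.** *Suppose that $X$ is not 2-smoothable. Let $W\subset X$ have finite codimension, and let $\eta>0$. Then there is a finite symmetric random vector $\xi$ with values in $S_W$ such that*
$$|\mathbb Eg(x+\xi)-g(x)|\le L\eta \tag{5}$$
*whenever $x\in X$ and $g$ is $L$-smooth on $B(x,2)$.*

*Proof.* Suppose not. Let $\mathcal G$ consist of the 1-smooth functions on $W\cap B(0,2)$ with $g(0)=0$ and $g'(0)=0$. Given a finitely supported probability $\mu$ on $S_W$, take a function for which the symmetrization of $\mu$ violates (5). Translate and normalize it, take its even part, and change its sign if necessary. We obtain $g\in\mathcal G$ with $\int g\,d\mu>\eta$.

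By Lemma 2.2, some $g\in\mathcal G$ satisfies $g\ge\eta$ on $S_W$. Choose $\theta\in C^\infty(\mathbb R)$ with $\theta(0)=1$ and $\theta=0$ on $[\eta/2,\infty)$. The function equal to $\theta\circ g$ on $B_W$ and to $0$ elsewhere on $W$ has a Lipschitz derivative. By Theorem FWZ, $W$ is 2-smoothable. Hence so is $X$, a contradiction. □

**Lemma 4.2.** *There is an absolute constant $\kappa$ with the following property. Let $X$ have the local representation property and not be 2-smoothable. Let $\alpha_1,\dots,\alpha_m,\rho>0$ and $\sum\alpha_j^2=1$. Suppose that, for every $N$, every subspace of finite codimension contains vectors $u_{j,i}$ ($j\le m$, $i\le N$) such that*

*(a) $\max|c_{j,i}|\le\|\sum c_{j,i}u_{j,i}\|$ for all scalars $c_{j,i}$;*

*(b) $\|\sum_j\varepsilon_j\alpha_ju_{j,i_j}\|\le\rho$ for all signs $\varepsilon_j$ and indices $i_j$.*

*Then $\rho^2\ge1/(\kappa C)$.*

*Proof.* Fix $0<\eta<1$.

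*Step 1. A tree.* We construct a finite tree with levels $0,\dots,m$ and a single root. To each node $s$ of level less than $m$ we attach a random vector $\xi_s$ given by Lemma 4.1, and we let $E_s$ be the span of its range. The children of $s$ are the triples $(s,z,\varepsilon)$, where $z$ is a value of $\xi_s$ and $\varepsilon=\pm1$.

When the tree is complete, we take $N$ larger than the number of its nodes and choose the vectors $u_{j,i}$. Let $U$ be their span. To the pairs $(s,z)$ with $s$ of level $j-1$ we assign distinct vectors $u_{s,z}\in\{u_{j,i}:i\le N\}$.

The spaces $E_s$, and finally $U$, are chosen one after another, each inside a subspace of finite codimension that we may prescribe. By Mazur's construction of basic sequences, we can arrange that their sum is direct and that the coordinate projections have norm at most 4. The Hahn–Banach theorem and (a) then give functionals $y_{s,z},v_{s,z}\in X^*$ of norm at most 4 such that:

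- $y_{s,z}(z)=1$, and $y_{s,z}$ has norm 1 on $E_s$ and vanishes on $U$ and on all other $E_{s'}$;
- $v_{s,z}(u_{s,z})=1$, and $v_{s,z}$ vanishes on the other $u_{j,i}$ and on all $E_{s'}$.

For a node $t=(s,z,\varepsilon)$ of level $|t|=j$, put
$$z_t=z,\qquad w_t=\varepsilon\alpha_ju_{s,z},\qquad a_t=y_{s,z},\qquad b_t=\varepsilon\alpha_j^{-1}v_{s,z}.$$
For a leaf $\ell$, let $p_\ell=\sum(z_t+w_t)$, where $t$ runs over the branch ending at $\ell$, without the root. Let $\Pi$ be the convex hull of the points $p_\ell$.

Choose a random branch $t_1,\dots,t_m$ by moving from $s$ to $(s,\xi_s,\varepsilon)$, using independent choices and fair signs. Let $p$ be the point attached to its leaf. By symmetry $\mathbb Ep=0$, so $0\in\Pi$.

*Step 2. A semiconvex function.* Fix $C^\infty$ functions $\varphi,\chi:\mathbb R\to[0,1]$ such that

- $\varphi=0$ on $(-\infty,9/10]$ and $\varphi=1$ on $[1,\infty)$;
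- $\chi=0$ on $(-\infty,3/5]$ and $\chi=1$ on $[7/10,\infty)$.

Let $\kappa_0$ bound the second order partial derivatives of $\varphi(a)\chi(b)$. Put
$$h(x)=\sum_{|t|\ge1}\alpha_{|t|}^2\,\varphi(a_t(x))\,\chi(b_t(x)).$$
Then $h\ge0$, $h(0)=0$ and $h(p_\ell)=1$ for every leaf $\ell$.

We estimate $h''$ at a point $x\in\Pi$. Write $x=\sum\pi(\ell)p_\ell$ with $\pi$ a probability on the leaves, and let $\pi(t)$ be the mass of the branches through $t$. For $t=(s,z,\varepsilon)$ we have $b_t(x)=\pi(t)-\pi(s,z,-\varepsilon)$. Therefore
$$a_t(x)\le\pi(s),\qquad 2\pi(t)-1\le b_t(x)\le\pi(t). \tag{6}$$

Call $t$ *active* if $a_t(x)\ge9/10$ and $b_t(x)\ge3/5$. The terms of $h$ belonging to inactive nodes vanish near $x$. By (6), each active node has mass greater than $1/2$, so all active nodes lie on one branch.

Suppose that $t$ is active and that there is a deeper active node. The parent of that node is $t$ or a descendant of $t$, and it has mass at least $9/10$ by (6). Hence $\pi(t)\ge9/10$ and $b_t(x)\ge4/5$, so $\chi\circ b_t=1$ near $x$. Thus the large functional $b_t$ enters $h''(x)$ only for the deepest active node. It follows that
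$$\|h''(x)\|\le16\kappa_0\sum_j\alpha_j^2+\kappa_0\max_j\alpha_j^2\Big(4+\frac4{\alpha_j}\Big)^2\le80\kappa_0.$$

By uniform continuity, $\|h''\|\le100\kappa_0$ on the $\delta$-neighbourhood of $\Pi$ for some $\delta>0$. Put $\kappa=50\kappa_0$ and
$$f(x)=\max\big(-h(x),\ 2\delta^{-1}\operatorname{dist}(x,\Pi)-1\big),\qquad x\in X.$$
Where $\operatorname{dist}(x,\Pi)>\delta/2$, this equals the second function, which is convex. Hence $f$ is Lipschitz and $\kappa$-semiconvex on $X$. Also $f(0)=0$ and $f(p_\ell)=-1$.

*Step 3. Smooth minorants.* Put $L=\kappa C$. By Lemma 3.1 there is an $L$-smooth $g\le f$ on $B(0,m+\rho+2)$ with $g(0)>-1/4$. So
$$g(0)-\mathbb Eg(p)\ge3/4. \tag{7}$$

Write $\zeta_j=z_{t_1}+\dots+z_{t_j}$, $\zeta_0=0$ and $w=\sum_jw_{t_j}$, so that $p=\zeta_m+w$. By (b), $\|w\|\le\rho$ and $\|w_{t_j}\|\le\rho$. Let $\mathbb E_j$ denote expectation given $t_1,\dots,t_j$. Repeated use of (5) gives
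$$|\mathbb E_jg(\zeta_m+y)-g(\zeta_j+y)|\le mL\eta \tag{8}$$
whenever $\|y\|\le\rho$ and $y$ is determined by $t_1,\dots,t_j$. Use (8) with $y=0$ and with $y=\sqrt\eta\,w_{t_j}$, subtract, and apply (1). We obtain
$$\big|\mathbb E_j\langle w_{t_j},g'(\zeta_m)\rangle-\langle w_{t_j},g'(\zeta_j)\rangle\big|\le L\sqrt\eta\,(2m+\rho^2).$$
Averaging over the $j$-th sign shows that $\mathbb E\langle w_{t_j},g'(\zeta_j)\rangle=0$. Now expand $g(\zeta_m+w)$ by (1), and use (8) with $j=0$ and $y=0$:
$$|\mathbb Eg(p)-g(0)|\le mL\eta+mL\sqrt\eta\,(2m+\rho^2)+\tfrac L2\rho^2.$$
The numbers $m,\rho,L$ do not depend on $\eta$. Comparing with (7) and letting $\eta\to0$ gives $L\rho^2\ge3/2$. □

Let $E$ be a finite-dimensional normed space. Call a norm $\nu$ on the finitely supported sequences in $E$ *admissible* if:

- it agrees with the norm of $E$ on each coordinate;
- it is unchanged when the signs of some terms are changed;
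- it is unchanged when zero terms are inserted.

For such a norm, disjointly supported nonzero vectors are 1-unconditional.

**Lemma 4.3.** *Let $X$ have the local representation property and not be 2-smoothable. For each $\lambda\ge1$ there is $\beta(\lambda)$, independent of $E$, with the following property. If $\nu$ is admissible and every $(E^n,\nu)$ $\lambda$-embeds into every subspace of finite codimension of $X$, then*
$$\beta(\lambda)^{-1}\Big(\sum\|v_i\|^2\Big)^{1/2}\le\nu(v)\le\beta(\lambda)\Big(\sum\|v_i\|^2\Big)^{1/2}.$$

*Proof.* Let $z_1,\dots,z_m$ be nonzero sequences with successive supports. Put $\alpha_j=\nu(z_j)$ and normalize so that $\sum\alpha_j^2=1$. Place $N$ copies of $z_1/\alpha_1$ one after another, then $N$ copies of $z_2/\alpha_2$, and so on. Their images under a $\lambda$-embedding satisfy (a) and (b) of Lemma 4.2 with $\rho=\lambda\nu(\sum z_j)$. Hence, with $c=\lambda^{-1}(\kappa C)^{-1/2}$,
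$$\nu\Big(\sum z_j\Big)\ge c\Big(\sum\nu(z_j)^2\Big)^{1/2}\quad\text{for successively supported } z_j. \tag{9}$$
This contains the lower estimate.

For the upper estimate we may assume that $v=(v_1,\dots,v_m)$ with $0<\|v_i\|\le1$. Put $n_i=\lfloor\|v_i\|^{-2}\rfloor$, and let $n$ be a common multiple of these numbers. Let $w$ consist of $n$ successive copies of $v$.

For each $i$, divide the $n$ copies of the term $v_i$ into groups of size $n_i$. By Lemma 3.3, each group has norm at most $K\sqrt{n_i}\,\|v_i\|\le K$. The groups are disjointly supported, and there are $\sum n/n_i\le2n\sum\|v_i\|^2$ of them. By (9) and a second use of Lemma 3.3,
$$c\sqrt n\,\nu(v)\le\nu(w)\le K^2\Big(2n\sum\|v_i\|^2\Big)^{1/2}.\qquad\square$$

**Theorem 4.4.** *Let $X$ be a Banach space which is neither 2-smoothable nor asymptotically Hilbertian. Then there is a Lipschitz semiconvex function on $X$ which is not representable on any open convex neighbourhood of $0$.*

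*Proof.* Suppose that $X$ has the local representation property and is not 2-smoothable. We show that it is asymptotically Hilbertian. Put $\lambda=3\beta(3)^2$ and $D=\beta(\lambda)^2+1$. Assume that, for some $m$, every subspace $W$ of finite codimension contains an $m$-dimensional subspace which is not $D$-Hilbertian. By John's theorem, choose a linear map $T_W$ of $\mathbb R^m$ onto that subspace with $\|v\|_2\le\|T_Wv\|\le\sqrt m\,\|v\|_2$.

Fix an ultrafilter on the set of subspaces of finite codimension which contains all sets $\{W:W\subset W_0\}$. Along it, $T_Wv\to0$ weakly for every $v$. Define
$$\nu_0(v_1,\dots,v_n)=\lim_{W_1}\cdots\lim_{W_n}\Big\|\sum_iT_{W_i}v_i\Big\|.$$
Let $E$ be $\mathbb R^m$ with the norm $\lim_W\|T_Wv\|$. This limit is uniform on the Euclidean sphere, so the Banach–Mazur distance from $E$ to $\ell_2^m$ is at least $D$.

Inserting zero terms does not change $\nu_0$. Replacing a term $v_i$ by $0$ does not increase it. Indeed, for fixed $W_1,\dots,W_{i-1}$, the function
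$$x\mapsto\lim_{W_{i+1}}\cdots\lim_{W_n}\Big\|x+\sum_{l\ne i}T_{W_l}v_l\Big\|$$
is convex and continuous, hence weakly lower semicontinuous. Consequently $\nu(v)=\max_\pm\nu_0(\pm v_1,\dots,\pm v_n)$ is admissible, and $\nu_0\le\nu\le2\nu_0$.

Given $W_0$ and $n$, we can choose $W_1,\dots,W_n\subset W_0$ successively so that $\|\sum T_{W_i}v_i\|$ is close to $\nu_0(v)$ on a fine finite net of the sphere of $(E^n,\nu_0)$. Hence $(E^n,\nu)$ 3-embeds into $W_0$. By Lemma 4.3, every $\ell_2^n(E)$ $\lambda$-embeds into every $W_0$.

The norm $(\mathbb E\|\sum\varepsilon_iv_i\|^2)^{1/2}$, with independent fair signs, is also admissible. With this norm, $E^n$ is isometric to a subspace of $\ell_2^{2^n}(E)$. Applying Lemma 4.3 again, we find that the type 2 and cotype 2 constants of $E$ are at most $\beta(\lambda)$. By Kwapień's theorem, $E$ is $(D-1)$-Hilbertian, a contradiction. □

By translation, in such a space the Question has a negative answer on every nonempty open convex set.

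**Corollary 4.5.** *Suppose that at least one of the following holds:*

*(a) $X$ is not asymptotically Hilbertian;*

*(b) $X$ contains $\ell_p^n$ uniformly for some $p\in[1,\infty]\setminus\{2\}$;*

*(c) $X$ has a subsymmetric basis;*

*(d) $X=\ell_2(Y)$ for a Banach space $Y$.*

*Then the representation property, the local representation property and 2-smoothability of $X$ are equivalent.*

*Proof.* Case (a) follows from Theorem 4.4 and [10, Theorem 5.8]. In the other cases we may assume that $X$ is not isomorphic to a Hilbert space, and we check (a).

By placing copies on successive coordinates, we find a constant $\lambda$ and finite-dimensional spaces $E$, arbitrarily far from Euclidean, with the following property. For each $N$ there are $T_1,\dots,T_N:E\to X$ with $\|T_i\|\le\lambda$ and $\|(T_i-T_l)v\|\ge\|v\|$ for $i\ne l$.

Let $P$ be a bounded projection onto a subspace $W$ of finite codimension. For large $N$, compactness gives $i\ne l$ with $\|(I-P)(T_i-T_l)\|\le1/2$. Then $2P(T_i-T_l)$ is a $(4\lambda+1)$-embedding of $E$ into $W$. □

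**Corollary 4.6.** *A Banach space with the local representation property is $p$-smoothable for every $1<p<2$.*

*Proof.* By Theorem 4.4 it suffices to treat an infinite-dimensional asymptotically Hilbertian space, with constant $D$. This case may be known, but we include an argument. Fix a large $n$, and a subspace $W$ of finite codimension whose subspaces of dimension at most $n^{n+1}$ are $D$-Hilbertian. Let $\tau_N$ be the least constant such that
$$\mathbb E\|M_N-M_0\|^2\le\tau_N\sum_{k=1}^N\mathbb E\|d_k\|^2,\qquad d_k=M_k-M_{k-1},$$
for all finite $W$-valued martingales. The sequence $(\tau_N)$ is nondecreasing, and grouping steps gives $\tau_{NN'}\le\tau_N\tau_{N'}$.

We claim that $\tau_n\le9D^2$. By conditioning, assume that the initial $\sigma$-algebra is trivial, and view the martingale as a tree. Starting at the root, sample $n$ children of each sampled node independently, according to the conditional probabilities. A uniformly random branch of this random tree has the law of the original martingale. Let $\bar d_k$ be the mean of the $n$ increments available at its $k$-th step.

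Given the sampled tree, the $d_k-\bar d_k$ are martingale differences in a $D$-Hilbertian space containing all the sampled increments. So
$$\mathbb E\Big\|\sum(d_k-\bar d_k)\Big\|^2\le D^2\sum\mathbb E\|d_k\|^2.$$
Given the preceding steps, $\bar d_k$ is an average of $n$ independent centred vectors. Symmetrization gives $\mathbb E\|\bar d_k\|^2\le4D^2n^{-1}\mathbb E\|d_k\|^2$. Hence $\mathbb E\|\sum\bar d_k\|^2\le4D^2\sum\mathbb E\|d_k\|^2$, and the claim follows.

Thus $\tau_N\le9D^2N^\theta$ with $\theta=\log(9D^2)/\log n$. By Theorem P, $W$, and hence $X$, is $p$-smoothable for $1<p<2/(1+\theta)$. Let $n\to\infty$. □

## 5. Representations in spaces without smooth bump functions

Up to the end of the proof of Theorem 5.5, we assume that $X^*$ is 2-smoothable and log-Hilbertian. After renorming, the derivative $J$ of $\frac12\|\cdot\|^2$ on $X^*$ is $L$-Lipschitz for some $L\ge1$. All constants may depend on $X$.

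Let $\mathcal Q$ be the set of seminorms $q(x)=\|ux\|$, where $u:X\to L_4[0,1]$ is linear and $\|u\|\le1$. Taking $\ell_4$-sums shows that $\{q^4:q\in\mathcal Q\}$ is convex. Euclidean spaces embed isometrically into $L_4$, so $\mathcal Q$ contains all seminorms $\|ux\|_2$ with $u:X\to\ell_2^k$ and $\|u\|\le1$.

For a finite random vector $\xi$ in $X$, put
$$V(\xi)=\inf\Big\{\mathbb E\|M_0\|^2+\sum_{j=1}^n\mathbb E\|M_j-M_{j-1}\|^2\Big\}.$$
The infimum is over all martingales $M_0,\dots,M_n=\xi$ on the same probability space, where $M_0$ need not be constant. Martingales on disjoint events can be joined. So, for a partition into events $B_k$ of positive probability,
$$V(\xi)\le\sum_k\mathbb P(B_k)\,V(\xi|B_k), \tag{10}$$
where $\xi|B_k$ denotes $\xi$ under the conditional probability.

We will bound $V(\xi)$ by the expectation of a smooth convex function of $\xi$. Write $\exp_1(n)=2^n$ and $\exp_{r+1}(n)=2^{\exp_r(n)}$.

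**Lemma 5.1.** *For each $r$ there is an integer $D_r$ with the following property. If $n\in\mathbb N$ and $U\subset X^*$ has dimension at most $\exp_r(n)$, then $U=H\oplus F$, where $H$ is $D_r$-Hilbertian, $\dim F\le D_rn$, and both projections have norm at most $D_r$.*

*In particular, for some $D_0$, all $k$-dimensional subspaces of $X^*$ are $D_0\sqrt{\log 2k}$-Hilbertian.*

*Proof.* The case $r=1$ follows from Definition 2.3(iii) and Maurey's theorem. If $\dim U\le\exp_{r+1}(n)$, that case gives $U=H\oplus F$ with
$$\dim F\le D_1\exp_r(n)\le\exp_r(n+D_1).$$
Decompose $F=H'\oplus F'$ by the induction hypothesis, and use $U=(H\oplus H')\oplus F'$. For the last assertion, take $r=1$ and apply John's theorem to $F$. □

**Lemma 5.2.** *There is $C_1$ such that every finite random vector $\xi$ in $X$ satisfies*
$$V(\xi)\le C_1\sup_{q\in\mathcal Q}\big(\mathbb Eq(\xi)^4\big)^{1/2}.$$

*Proof.* Assume that the supremum is 1. Define $S:X^*\to L_2(\mathbb P)$ by $Sy=y(\xi)$. Then
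$$\mathbb E(Sy)^4\le1\quad(y\in B_{X^*}),\qquad\|ST\|_{HS}\le1\quad(T:\ell_2^k\to X^*,\ \|T\|\le1). \tag{11}$$
The second inequality holds because the squared Hilbert–Schmidt norm equals $\mathbb E\|T^*\xi\|_2^2$.

*Step 1. Nets.* Let $0<\varepsilon<1$. Choose $y_1,y_2,\dots\in B_{X^*}$ for as long as possible, so that each $Sy_i$ has distance greater than $\varepsilon$ from the span of its predecessors. Suppose that $k\ge1$ vectors are chosen, and let $r_1,\dots,r_k$ be the Gram–Schmidt orthonormalization of $Sy_1,\dots,Sy_k$.

By Lemma 5.1, $y_i=Th_i$, where $T:\ell_2^k\to X^*$, $\|T\|\le1$ and $\|h_i\|_2\le D_0\sqrt{\log2k}$. By (11),
$$k\varepsilon^2\le\sum_i\langle STh_i,r_i\rangle^2\le D_0^2\log(2k)\sum_i\|(ST)^*r_i\|_2^2\le D_0^2\log(2k).$$
So $k=O(\varepsilon^{-3})$.

The set $S(B_{X^*})$ lies in the unit ball and within $\varepsilon$ of a $k$-dimensional subspace. By volume comparison, its $3\varepsilon$-separated subsets have at most $(3/\varepsilon)^k$ points. After rescaling $\varepsilon$, we conclude that $S(B_{X^*})$ contains an $\varepsilon$-net of size at most $\exp(A\varepsilon^{-4})$, where $A$ depends only on $X$.

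*Step 2. The martingale.* Let $n_0$ be a large integer depending only on $X$, and put
$$R_j=\exp_2(n_j),\qquad n_{j+1}=\exp_5(n_j).$$
We construct successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$ such that $M_j=\mathbb E(\xi|\mathcal P_j)$ satisfies
$$\#\mathcal P_j\le n_{j+1},\qquad\|y(\xi-M_j)\|_{L_2}\le1/R_j\quad(y\in B_{X^*}). \tag{12}$$

Write $R=R_j$, and take a $1/(2R)$-net from Step 1. Round each function in the net to a multiple of $1/(4R)$ where its modulus is at most $4R$, and replace it by $0$ elsewhere. By (11), the error in $L_2$ is at most $\sqrt2/(4R)$.

Let $\mathcal P_j$ be generated by the rounded functions and by $\mathcal P_{j-1}$, where $\mathcal P_{-1}$ is trivial. Conditional expectation is the best approximation in $L_2$, so the second part of (12) holds. Also
$$\#\mathcal P_j\le n_j(32R^2+1)^{\exp(16AR^4)}\le\exp_3(R)=n_{j+1}$$
if $n_0$ is large enough.

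As soon as $n_{j+1}$ is at least the size of the probability space, we take for $\mathcal P_j$ the partition into points and stop. Put $d_j=M_j-M_{j-1}$ for $j\ge1$. Using one norming functional on each cell of $\mathcal P_0$, we get $\mathbb E\|M_0\|^2\le n_1$ from (11).

*Step 3. Almost orthogonal Hilbertian subspaces.* For $j\ge1$, choose a norming functional for each value of $d_j$, and let $U_j\subset X^*$ be their span. Then $\dim U_j\le n_{j+1}=\exp_{10}(n_{j-1})$.

The space $U_1+\dots+U_{j-2}$ has dimension at most $2n_{j-1}$. So its sphere has a $2^{-j}$-net $\Gamma_j$ with $\#\Gamma_j\le2^{2n_{j-1}^2}$. For $j\le2$ we take $\Gamma_j=\emptyset$.

Write $U_j=H\oplus F$ by Lemma 5.1 with $r=10$, and put
$$H_j=\{z\in H:\langle z,Jy\rangle=0\text{ for all }y\in\Gamma_j\}.$$
Add to $F$ the orthogonal complement of $H_j$ in $H$, taken for a $D_{10}$-equivalent Euclidean norm. This gives $U_j=H_j\oplus F_j$ with both projections of norm at most $D=D_{10}^2+1$. The space $H_j$ is $D$-Hilbertian. For $n_0$ large,
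$$\dim F_j\le D_{10}n_{j-1}+2^{2n_{j-1}^2}\le2^{-j}R_{j-1}. \tag{13}$$

Let $y\in H_1+\dots+H_{j-2}$ and $z\in H_j$. Since $J$ is homogeneous and $L$-Lipschitz, $|\langle z,Jy\rangle|\le2^{-j}L\|y\|\|z\|$. Hence, by (1),
$$\|y+z\|^2\le\|y\|^2+2\langle z,Jy\rangle+L\|z\|^2\le(1+4^{-j})\|y\|^2+2L^2\|z\|^2.$$
Iterate this separately over even and odd $j$. Since $\prod_{j\ge1}(1+4^{-j})<2$, we obtain
$$\Big\|\sum_jz_j\Big\|^2\le8L^2\sum_j\|z_j\|^2,\qquad z_j\in H_j. \tag{14}$$

*Step 4. Summation.* Choose isomorphisms $T_j$ of Euclidean spaces onto $H_j$ with $\|T_j\|\le1$ and $\|T_j^{-1}\|\le D$. Put $q_j(x)=\|T_j^*x\|_2$. By (14) and duality, $\sum_jq_j(x)^2\le8L^2\|x\|^2$. So $(\sum_jq_j^2/(8L^2))^{1/2}$ belongs to $\mathcal Q$. By orthogonality of martingale differences in a Hilbert space,
$$\sum_j\mathbb Eq_j(d_j)^2\le\sum_j\mathbb Eq_j(\xi)^2\le8L^2. \tag{15}$$

Let $(y_i)$ be an Auerbach basis of $F_j$. Splitting the norming functionals along $H_j\oplus F_j$ gives the pointwise bound
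$$\|d_j\|\le D^2q_j(d_j)+D\sum_i|y_i(d_j)|.$$
By (12), $\|y_i(d_j)\|_{L_2}\le\|y_i(\xi-M_{j-1})\|_{L_2}\le1/R_{j-1}$. By (13), the last sum therefore has $L_2$-norm at most $2^{-j}$. Together with (15), this yields
$$V(\xi)\le n_1+16D^4L^2+D^2.\qquad\square$$

Fourth moments are too large to be controlled by functions of quadratic growth. We remove them by partitioning the probability space according to scale.

**Lemma 5.3.** *For a finite random vector $\xi$ in $X$ and $k\in\mathbb Z$, put $p_k=\max_{q\in\mathcal Q}\mathbb P(q(\xi)>2^k)$. Then*
$$V(\xi)\le32C_1\sum_{k\in\mathbb Z}4^kp_k.$$

*Proof.* The closure of $\{16^{-k}q(\xi)^4:q\in\mathcal Q\}$ is a compact convex set of random variables. Let $N_k$ maximize $\mathbb E[N/(1+N)]$ on this set, and let $v_k$ be the maximum. Differentiating along the segment from $N_k$ to any other element $N$, we get
$$\mathbb E\frac N{(1+N_k)^2}\le\mathbb E\frac{N_k}{(1+N_k)^2}\le v_k.$$
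So the events $A_k=\{N_k>1\}$ satisfy
$$\mathbb P(A_k)\le2v_k,\qquad\mathbb E\big[q(\xi)^4\mathbf 1_{A_k^c}\big]\le4\cdot16^kv_k\quad(q\in\mathcal Q). \tag{16}$$
They are empty for large $k$.

Fix $k_0\in\mathbb Z$. For $k\ge k_0$, let $B_k$ be the event that $k$ is the first index, starting from $k_0$, for which $A_k$ does not occur. Then $B_k\subset A_k^c$, and $B_k\subset A_{k-1}$ for $k>k_0$. If $\mathbb P(B_k)>0$, Lemma 5.2 and (16) give
$$\mathbb P(B_k)V(\xi|B_k)\le2C_14^k\big(\mathbb P(B_k)v_k\big)^{1/2}.$$
By (10), (16) and the Cauchy–Schwarz inequality,
$$V(\xi)\le2C_14^{k_0}+6C_1\sum_k4^kv_k.$$

Finally, $N/(1+N)\le\sum_{d\ge1}16^{1-d}\mathbf 1_{\{N>16^{-d}\}}$. Hence $v_k\le\sum_{d\ge1}16^{1-d}p_{k-d}$, and so $\sum4^kv_k\le\frac{16}3\sum4^kp_k$. Let $k_0\to-\infty$. □

The next lemma combines different seminorms, one for each scale, into a single smooth function.

**Lemma 5.4.** *Let $I\subset\mathbb Z$ be finite, and let $q_k\in\mathcal Q$ for $k\in I$. Then there is a convex 640-smooth function $G$ on $X$ with $G(0)=0$ and*
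$$G(x)\ge\sum_{k\in I}4^k\mathbf 1_{\{q_k(x)>2^k\}},\qquad x\in X.$$

*Proof.* Put
$$\phi(t)=(1+t^4)^{1/4}-1,\qquad\psi_k(x)=4^k\phi(2^{-k}q_k(x)),\qquad G_0=\Big(\sum_{k\in I}\psi_k^2\Big)^{1/2}.$$
These functions are nonnegative and convex. Each $q_k^4$ is a continuous polynomial, so each $\psi_k$ is of class $C^\infty$. For $t\ge0$,
$$\tfrac16\min(t,1)^4\le\phi(t)\le\min(t^4,t). \tag{17}$$

Let primes denote derivatives at $x$ in a fixed unit direction, and put $t=2^{-k}q_k(x)$. Hölder's inequality gives $|(q_k^4)'|\le4q_k^3$ and $(q_k^4)''\le12q_k^2$. Hence
$$|\psi_k'|\le2^k\min(t,1)^3,\qquad0\le\psi_k''\le3t^2(1+t^4)^{-3/4}.$$
By (17), $\min(t,1)^4\le6\cdot4^{-k}G_0(x)$, and
$$\tfrac12(\psi_k^2)''=(\psi_k')^2+\psi_k\psi_k''\le4\cdot4^k\min(t,1)^6\le4\min\big(4^k,\ 2^{-k}(6G_0)^{3/2}\big).$$
Sum separately over $4^k\le6G_0$ and over $4^k>6G_0$. Where $G_0>0$, we obtain
$$G_0G_0''\le\tfrac12(G_0^2)''\le4\big(\tfrac43+2\big)\,6G_0=80\,G_0.$$
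So at these points the second derivative of $G_0$ is a positive semidefinite form of norm at most 80.

The zero set of $G_0$ is the closed subspace $Z=\bigcap\ker q_k$, and $G_0(x)=O(\operatorname{dist}(x,Z)^4)$. Thus the convex function $G_0$ is Fréchet differentiable everywhere, and hence of class $C^1$. A line either lies in $Z$ or meets it at most once. It follows that $G_0$ is 80-smooth.

If $k$ is the largest index with $q_k(x)>2^k$, then $G_0(x)\ge4^k/6\ge\frac18\sum_{l\le k}4^l$. So we can take $G=8G_0$. □

**Theorem 5.5.** *Let $X$ be a Banach space whose dual is 2-smoothable and log-Hilbertian. Then there is $C_X>0$ with the following property. If $f$ is $c$-semiconvex on an open convex set $\Omega\subset X$, then there are concave $C_Xc$-smooth functions $g_a:X\to\mathbb R$, $a\in\Omega$, such that*
$$f(x)=\max_{a\in\Omega}g_a(x),\qquad x\in\Omega.$$
*In particular, $X$ has the representation property.*

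*Proof.* The statement is invariant under renorming, and we may take $c=1$. Fix $a\in\Omega$. By (2), after a translation and the subtraction of an affine function, we may assume that $a=0$, $f(0)=0$ and $f\ge-\|\cdot\|^2$ on $\Omega$.

Let $\xi$ be a finite random vector in $\Omega$, and let $M_0,\dots,M_n=\xi$ be a martingale. All $M_j$ take values in $\Omega$. Applying (2) at the values of $M_{j-1}$ gives
$$\mathbb Ef(M_j)\ge\mathbb Ef(M_{j-1})-\mathbb E\|M_j-M_{j-1}\|^2.$$
Also $\mathbb Ef(M_0)\ge-\mathbb E\|M_0\|^2$. Therefore $-\mathbb Ef(\xi)\le V(\xi)$.

The series in Lemma 5.3 converges, since $p_k=0$ for large $k$. Choose a finite set $I$ carrying at least half of its sum, and seminorms $q_k$ attaining $p_k$ for $k\in I$. The function $G$ of Lemma 5.4 then satisfies
$$-\mathbb Ef(\xi)\le V(\xi)\le64C_1\,\mathbb EG(\xi).$$

Put $C_X=640\cdot64\,C_1$. The nonnegative convex $C_X$-smooth functions on $X$ which vanish at $0$ form a convex, pointwise compact set. By Lemma 2.2, one of them, say $\tilde G$, satisfies $\tilde G\ge-f$ on $\Omega$. Then $g_a=-\tilde G$ satisfies $g_a\le f$ on $\Omega$ and $g_a(a)=f(a)$. □

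**Corollary 5.6.** *The space $(T^{(2)})^*$ has the representation property. It fails type 2. So it is not 2-smoothable and has no bump function with Lipschitz derivative.*

*Proof.* Theorem 5.5 applies by Theorem T(i). If $(T^{(2)})^*$ had type 2, then $T^{(2)}$ would have cotype 2 as well as type 2. By Kwapień's theorem it would be isomorphic to a Hilbert space, which it is not. The assertion about bump functions follows from Theorem FWZ. □

**Corollary 5.7.** *Let $X$ have cotype 2 and an unconditional basis. Then the following assertions are equivalent.*

*(i) $X$ has the representation property.*

*(ii) $X$ has the local representation property.*

*(iii) $X$ is a weak Hilbert space.*

*Proof.* The implication (i) ⇒ (ii) is trivial, and (ii) ⇒ (iii) is Proposition 3.4.

Assume (iii). Weak Hilbert spaces are reflexive and have finite cotype, and their duals are weak Hilbert spaces [24, Chapters 12 and 14]. So $X^*$ is a weak Hilbert space with an unconditional basis, and it is log-Hilbertian by Theorem T(ii). As a lattice of cotype 2, $X$ is 2-concave. Hence $X^*$ is a 2-convex lattice of finite cotype, and so it is 2-smoothable [19, Sections 1.d and 1.f]. Theorem 5.5 gives (i). □

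**Remark 5.8.** (i) The representation property is not preserved by direct sums. Both $(T^{(2)})^*$ and $\ell_4$ have it, but their direct sum does not, by Corollary 4.5(b).

(ii) In Theorem 5.5, "log-Hilbertian" cannot be replaced by "asymptotically Hilbertian". Take $X=(\sum_n\ell_{p_n}^{k_n})_{\ell_2}$, where $3/2\le p_n\uparrow2$ and $k_n^{1/p_n-1/2}\to\infty$. Both $X$ and $X^*$ are asymptotically Hilbertian (cf. [4]), and $X^*$ is 2-smoothable. By Lemma 3.3, however, $X$ fails the local representation property.

We do not know a geometric description of the representation property that covers all asymptotically Hilbertian spaces.
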